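# Ignorability for incompletely observed stochastic processes: a direct proof from the dynamical condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commenges and Gégout-Petit showed that the random scheme under which a process is observed can be ignored in likelihood inference if revealing the whole process does not change the compensator of the scheme. We give a short proof of this theorem. It applies the identity defining a compensator to one explicit integrand, and needs no likelihood formula for point processes. The same argument covers visits, continuous monitoring and mixtures of the two, for multivariate processes. It also applies when observation is stopped at an observed event.

**Keywords:** coarsening, compensator, ignorability, likelihood, marked point process, missing at random.

## 1. Introduction

With incomplete data, the likelihood is usually written as though the pattern of observation had been chosen in advance. This needs a justification when the mechanism leading to incomplete data (m.l.i.d.) is random. Rubin [10] gave one for data missing at random. The idea was extended to coarsened data by Heitjan and Rubin [6] and by Gill, van der Laan and Robins [5], and sequential mechanisms were studied by Gill and Robins [4].

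For processes in continuous time, Commenges and Gégout-Petit [1] introduced a dynamical condition, CAR(DYN), and proved that it implies ignorability (their Theorem 6.2). Theirs is the only proof that we know. It applies Jacod's likelihood formula [7] in two filtrations and compares the results by the innovation theorem. This gives a local equality of conditional likelihood ratios. Ignorability then follows from a calculus of such ratios and a lemma on locally equal σ-fields.

Our purpose is to obtain the theorem from the definition of a compensator alone. We fix a pattern of observation and write the indicator that it occurs as a function of the data seen under that pattern, plus a compensated integral. Taking expectations gives Rubin's condition.

The ingredients have precedents. The step from Rubin's condition to ignorability is his own argument, and the σ-field form of the condition is that of Farewell, Daniel and Seaman [2]. The first departure from a prescribed path, and the evaluation of a compensator along that path, are used by Ryalen, Stensrud and Røysland [11] to identify causal effects under a positivity condition. Our integrand is the Peano series of a product integral (Gill and Johansen [3]). The resulting identity is a division-free relative of the inverse weighting identity of Robins and Rotnitzky [9]. What we need of these ideas is proved below.

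Section 2 recalls the model and the definition of ignorability. Section 3 treats the static condition, and section 4 the dynamical one. Section 5 applies the argument to two observation schemes, and section 6 concludes.

## 2. The coarsening model and ignorability

### 2.1. The response process and the σ-fields

The setting is that of [1, sections 4 and 6]. The process of interest $X=(X_t)_{t\ge0}$ takes values in $\mathbb R^d$ and generates the σ-field $\mathcal X$. The response process $R$ takes values in $\{0,1\}^d$. At time $t$ we see $R_t$ and the componentwise product $R_tX_t$.

The process $R$ is represented by a marked point process $N$, viewed as a counting measure on $(0,\infty)\times K$ with $K$ finite. Its points are the visits and the ends of the observation windows, and the mark tells what happens to each component. There are finitely many points, with at most one at any time. The processes $R$ and $N$ determine each other, and $R_t$ is measurable for the history $\mathcal N_t$ of $N$ up to $t$. The initial state of the scheme is fixed; a random one is covered in Remark 1.

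For a deterministic path $r$ of $R$, put $\mathcal X^r=\sigma(r_tX_t,\ t\ge0)$. Put also
$$
\mathcal O_t=\mathcal N_t\vee\sigma(R_uX_u,\ u\le t),\qquad
\mathcal O=\bigvee_t\mathcal O_t,\qquad
\mathcal F^*_t=\mathcal X\vee\mathcal O_t=\mathcal X\vee\mathcal N_t .
$$

Only the joint law of $(X,N)$ matters, so we take for $\Omega$ the product of the two path spaces. Let $n$ be the configuration of points representing $r$. For a function $Z=Z(X,N)$ on $\Omega$, write $Z^r=Z(X,n)$. Then:

(i) if $Z$ is $\mathcal O$-measurable, $Z^r$ is $\mathcal X^r$-measurable;

(ii) if $Y$ is $\mathcal X^r$-measurable, $1_{\{R=r\}}Y$ is $\mathcal O$-measurable.

Both facts are checked on generators. Substituting $n$ for $N$ turns the generators of $\mathcal O$ into constants and the variables $r_tX_t$. Conversely, $r_tX_t=R_tX_t$ on the event $\{R=r\}\in\mathcal O$.

### 2.2. Model and definition of ignorability

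The model is a family of equivalent probabilities $P_{\theta,\psi}$. The restriction $P_\theta$ of $P_{\theta,\psi}$ to $\mathcal X$ does not depend on $\psi$. The conditional law of $R$ given $\mathcal X$ does not depend on $\theta$ (non-informativeness). For a σ-field $\mathcal G$, the likelihood ratio $\mathcal L^{(\theta,\psi)/(\theta_0,\psi_0)}_{\mathcal G}$ is the Radon–Nikodym derivative of $P_{\theta,\psi}$ with respect to $P_{\theta_0,\psi_0}$ on $\mathcal G$. We write $\mathcal L^{\theta/\theta_0}_{\mathcal G}$ when $\mathcal G\subset\mathcal X$.

**Definition 1 (Ignorability [1]).** The m.l.i.d. is *ignorable on $r$* if, for all $\psi$ and $\psi_0$, there is a random variable $U$ such that for every $\theta$
$$
\mathcal L^{(\theta,\psi)/(\theta_0,\psi_0)}_{\mathcal O}=U\,\mathcal L^{\theta/\theta_0}_{\mathcal X^r}\qquad\text{a.s. on }\{R=r\}.
$$
It is *ignorable* if this holds for every $r$ and the law of $R$ is carried by countably many paths (assumption A1).

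Assumption A1 plays no part in our proofs.

## 3. A static condition of ignorability

We begin with Rubin's argument.

**Lemma 3.1.** *Suppose that $P_{\theta,\psi}(R=r\mid\mathcal X)$ has an $\mathcal X^r$-measurable version for every $(\theta,\psi)$. Then the m.l.i.d. is ignorable on $r$.*

**Proof.** By non-informativeness and equivalence, one such version $p_\psi$ serves for all $\theta$. Put $U=p_\psi/p_{\psi_0}$, with $U=0$ where $p_{\psi_0}=0$. The event $\{R=r,\ p_{\psi_0}=0\}$ is null under $P_{\theta_0,\psi_0}$, hence under $P_{\theta,\psi}$. Thus $p_\psi=0$ a.s. on $\{p_{\psi_0}=0\}$, and $p_\psi=Up_{\psi_0}$ a.s.

Write $L=\mathcal L^{\theta/\theta_0}_{\mathcal X^r}$. For $\mathcal O$-measurable $Z\ge0$, fact (i) gives
$$
E_{\theta,\psi}[Z1_{\{R=r\}}]
=E_\theta[Z^rp_\psi]
=E_{\theta_0}[Z^r\,UL\,p_{\psi_0}]
=E_{\theta_0,\psi_0}[Z1_{\{R=r\}}UL].
$$
By (ii), $1_{\{R=r\}}UL$ is $\mathcal O$-measurable. So $UL$ is the observed likelihood ratio on $\{R=r\}$. ∎

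## 4. The dynamical condition of ignorability

The compensator of $N$ in a filtration $(\mathcal G_t)$ is the predictable random measure $\Lambda$ such that
$$
E\int H\,dN=E\int H\,d\Lambda\qquad\text{for every predictable }H=H(s,z)\ge0. \tag{4.1}
$$
It is a.s. unique, and it has a version which is a measure at every point of $\Omega$ and is predictable for the uncompleted filtration [8, Theorem II.1.8]. We always take such a version. In particular, its restriction to $(0,t]\times K$ is $\mathcal G_{t-}$-measurable.

**Definition 2 (CAR(DYN) [1]).** CAR(DYN) holds if, under each $P_{\theta,\psi}$, the compensators of $N$ in $(\mathcal O_t)$ and in $(\mathcal F^*_t)$ are a.s. equal.

**Theorem 4.1** ([1, Theorem 6.2]). *Under CAR(DYN), the m.l.i.d. is ignorable on every path $r$. In particular, it is ignorable when A1 holds.*

Below, $\|\cdot\|$ is the total variation norm. Integrals over a time interval include all marks, and $(0,\infty]$ is read as $(0,\infty)$.

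**Proof.** Fix $P=P_{\theta,\psi}$ and a path $r$, represented by a configuration $n$ with $m$ points. Let $\Lambda$ be the compensator in $(\mathcal O_t)$. By CAR(DYN), it satisfies (4.1) for $(\mathcal F_t^*)$-predictable integrands. We check the hypothesis of Lemma 3.1.

*The first departure from $r$.* Let $T$ be the first time at which $N$ and $n$ differ, so that $\{T=\infty\}=\{R=r\}$. The process $1_{\{s\le T\}}$ is adapted and left-continuous, hence predictable.

The measure $\Lambda^r=\Lambda(X,n)$ is $\mathcal X^r$-measurable by (i). Since $(X,N)$ and $(X,n)$ give the same observations strictly before $T$, predictability of $\Lambda$ yields
$$
\Lambda=\Lambda^r\quad\text{on }(0,T]\times K. \tag{4.2}
$$
As $N$ has at most $m+1$ points in $(0,T]$, (4.1) gives $E\,\Lambda((0,T]\times K)\le m+1$. Hence $\|\Lambda^r\|<\infty$ a.s. on $\{R=r\}$. In other words, $P(R=r\mid\mathcal X)=0$ outside the event $F=\{\|\Lambda^r\|<\infty\}\in\mathcal X^r$. We now work on $F$.

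*A pathwise identity.* A departure from $n$ is either a point at a time when $n$ has none, or the absence of a point of $n$. Accordingly, put
$$
h(s,z)=\begin{cases}
\ \ \,1&\text{if $n$ has no point at time $s$},\\
-1&\text{if $(s,z)$ is a point of $n$},\\
\ \ \,0&\text{otherwise.}
\end{cases}
$$
Then $h\,d(N-n)$ has no mass before $T$, and has mass one at time $T$ if $T<\infty$. Replacing $N$ by $\Lambda^r$, define the finite signed measure $A(ds)=\int_K h(s,z)\,(\Lambda^r-n)(ds,dz)$, and set
$$
G_t=1+\sum_{k\ge1}(-1)^k\int_{t<s_1<\dots<s_k}A(ds_1)\cdots A(ds_k),\qquad 0\le t\le\infty .
$$
The $k$th term is at most $\|A\|^k/k!$ in absolute value. So $|G_t|\le e^{\|A\|}$, and each $G_t$ is $\mathcal X^r$-measurable. Integrating first in $s_2,\dots,s_k$ and summing gives
$$
G_t=1-\int_{(t,\infty)}G_s\,A(ds).
$$
Thus $G$ is right-continuous, $G_\infty=1$ and $dG=G\,dA$. By (4.2) and by the choice of $h$, respectively,
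$$
\int_{(0,T]}Gh\,d(\Lambda-n)=G_T-G_0,\qquad
\int_{(0,T]}Gh\,d(N-n)=G_T1_{\{T<\infty\}} .
$$
Subtracting, we get
$$
1_{\{R=r\}}-G_0=\int_{(0,T]}Gh\,d(\Lambda-N). \tag{4.3}
$$

*Taking expectations.* Let $B\in\mathcal X$ be contained in $\{\|\Lambda^r\|\le c\}$ for some constant $c$. The integrand
$$
H(s,z)=1_B\,1_{\{s\le T\}}\,G_s\,h(s,z)
$$
is bounded by $e^{c+m}$. It is $(\mathcal F^*_t)$-predictable, because $1_BG$ is right-continuous and all its values are measurable for $\mathcal X\subset\mathcal F^*_0$. Apply (4.1) to $H^+$ and $H^-$; the expectations are at most $(m+1)e^{c+m}$. Then (4.3) gives
$$
P(B\cap\{R=r\})=E[1_BG_0].
$$
Since $B$ and $c$ are arbitrary, $P(R=r\mid\mathcal X)$ equals $G_0$ on $F$ and $0$ elsewhere. This is $\mathcal X^r$-measurable, and Lemma 3.1 applies. ∎

**Remark 1 (Random initial state).** If the initial state is random, include it in $N$ as a mark at time $0$, and put $T=0$ when it differs from that of $r$. The left side of (4.3) becomes $1_{\{R=r\}}-1_{\{T>0\}}G_0$, and the proof gives
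$$
P(R=r\mid\mathcal X)=P(T>0\mid\mathcal X)\,G_0\quad\text{on }F.
$$
At time $0$, before which nothing has been observed, CAR(DYN) is to be read as saying that the initial state is independent of $X$. The first factor is then constant and the theorem holds. Indeed, it is enough that this factor be $\mathcal X^r$-measurable.

Some condition at time $0$ is necessary. Let $X_t=R_t=\xi$ for all $t$, with $\xi$ Bernoulli of parameter $\theta$. Both compensators vanish on $(0,\infty)$. Yet for $r\equiv0$ the observed likelihood ratio on $\{R=r\}$ is $(1-\theta)/(1-\theta_0)$, while $\mathcal X^r$ is trivial.

**Remark 2 (Vertical coarsening).** No regularity of the paths of $X$ was used. The theorem therefore also holds with a noisy or truncated version $Y_t=g(X_t,\varepsilon_t)$ in place of $X_t$, as in [1, section 3.2].

The proof needs a little less than CAR(DYN).

**Corollary 4.1.** *The conclusion of Theorem 4.1 holds if, under each $P_{\theta,\psi}$, the compensator of $N$ in $(\mathcal F^*_t)$ has a version which is both $(\mathcal F_t^*)$-predictable and $\mathcal O$-measurable, without completion.*

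**Proof.** Take this version as $\Lambda$. Fact (i) still applies to it. Equality (4.2) still holds, because $\mathcal F^*_{t-}$ does not separate $(X,N)$ from $(X,n)$ when $t\le T$. The rest is unchanged. ∎

## 5. Applications

### 5.1. Missing visits

Suppose that visits are planned at $v_1<\dots<v_l$. Given $X$ and the earlier visits, the $j$th takes place with a probability $\pi_j$ depending only on the observed past. Then $\Lambda=\sum_j\pi_j\delta_{v_j}$.

Let $r$ be a pattern of these visits and write $r_j=r_{v_j}$. The measure $A$ has mass $1-\pi_j^r$ at $v_j$ if $r_j=1$, and mass $\pi_j^r$ if $r_j=0$. Hence
$$
G_0=\prod_j\bigl(1-A\{v_j\}\bigr)=\prod_j(\pi_j^r)^{r_j}(1-\pi_j^r)^{1-r_j},
$$
the usual product for sequential missingness. The $\pi_j$ may equal $0$ or $1$, as they do when the next visit is a fixed function of the last measurement.

### 5.2. Stopping at an observed event

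Let $X$ record the failures in a finite sample, at distinct times $S_1<S_2<\cdots$. Given $X$, a study still running at $S_j$ is stopped just after $S_j$ with a fixed probability $\pi_j$. This includes Type II censoring and its randomized form. If $C$ is the time of stopping, then $R_t=1_{\{t\le C\}}$, and $N$ has a single point at $C$ when $C<\infty$.

The compensator of $N$ in $(\mathcal F^*_t)$ is
$$
\sum_j\pi_j1_{\{S_j\le C\}}\delta_{S_j}.
$$
It need not be $(\mathcal O_t)$-predictable, so CAR(DYN) may fail. It is nevertheless $\mathcal O$-measurable, since $X$ is seen on $[0,C]$. Corollary 4.1 thus applies directly, without the approximation by right-continuous schemes used in [1, Appendix C].

## 6. Conclusion

Ignorability under CAR(DYN) follows from the pathwise identity (4.3) and Rubin's argument. The weight $G_s$ in that identity depends on values of $X$ after time $s$. CAR(DYN) is what allows such a weight in the compensation formula, because all of $X$ is known at time $0$ in the larger filtration. The dynamical part of the proof concerns one probability at a time and involves no division, so it requires neither a likelihood formula nor a positivity condition.

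## References

[1] Commenges, D. and Gégout-Petit, A. (2005). Likelihood inference for incompletely observed stochastic processes: ignorability conditions. arXiv:math/0507151. Numbering follows the revised version.

[2] Farewell, D., Daniel, R. and Seaman, S. (2018). Missing at random: a stochastic process perspective. arXiv:1801.06739.

[3] Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18**, 1501–1555.

[4] Gill, R. D. and Robins, J. M. (1997). Sequential models for coarsening and missingness. In *Proceedings of the First Seattle Symposium in Biostatistics: Survival Analysis*. Springer, New York, 295–305.

[5] Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics: Survival Analysis*. Springer, New York, 255–294.

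[6] Heitjan, D. F. and Rubin, D. B. (1991). Ignorability and coarse data. *Ann. Statist.* **19**, 2244–2253.

[7] Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* **31**, 235–253.

[8] Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, Berlin.

[9] Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*. Birkhäuser, Boston, 297–331.

[10] Rubin, D. B. (1976). Inference and missing data. *Biometrika* **63**, 581–592.

[11] Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.
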